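# Noisy Matrix Completion From any Given Set of Observations, for All Test Distributions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Shraibman showed that, from exact observations on an arbitrary set of entries, the completion of least $\gamma_2$ norm has a certified error bound under every test distribution. The distribution can thus be chosen after the matrix is completed. We determine the cost of keeping this property under independent subgaussian noise of known level $\sigma$.

For $n\times n$ targets of $\gamma_2$ norm at most one, a single estimator satisfies their bound, multiplied by $O(1+\sigma\sqrt{\log n})$, for all distributions on the unobserved entries simultaneously. This factor is optimal in the worst case for $\sigma\le n^{1/6}$. For rank $r$ matrices with bounded entries and any observed set, a single estimator comes within $O(r\log^2 n)$ of the rank $2r$ minimax risk of every test distribution.

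These estimators are not efficient. A semidefinite program achieves the factor $\tilde O(1+\sigma^{3/2}n^{1/4})$. Under the planted clique hypothesis, its exponent is optimal among polynomial-time algorithms for $\sigma=n^{-a}$, $0\le a\le 1/6$.

## 1 Introduction

The *matrix completion problem* asks us to predict the hidden entries of a target matrix $Y$ from those in a set $S$. The standard method outputs a simple matrix $X$ that fits the data, and a convenient measure of simplicity is the $\gamma_2$ norm, or max norm. The quality of $X$ under a *test distribution* $P$ on the entries is

$$\mathrm{err}_P(X)=\sum_{i,j}P_{ij}(X_{ij}-Y_{ij})^2 .$$

This method was analyzed for random samples in [2], and for expanders and sparsifiers in [3]. Lee and Shraibman removed all assumptions on the sample. They attach to $S$ and $P$ a number $\Lambda(S,P)$, the value of a semidefinite program (Definition 2), and prove the following.

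**Theorem 1 ([1])** *Let $X$ have least $\gamma_2$ norm among the matrices equal to $Y$ on $S$. Then every $P$ satisfies* $\mathrm{err}_P(X)\le 4\gamma_2(Y)^2\Lambda(S,P)$.

The strength of this theorem is that $X$ does not depend on $P$. One may complete the matrix first and decide later where to use it. This matters in applications. A recommender, for instance, is tested on the entries where its own predictions are largest, so its test distribution is a function of $X$.

The proof of Theorem 1 needs $X-Y$ to vanish on $S$, and with noise it is unclear what should replace this condition. Least squares requires a weight for each observation, and different test distributions call for different weights.

Existing noisy bounds address other questions. Those of [4, 5] assume random sampling and control the error under the sampling distribution. Foucart et al. [6] allow a deterministic sample, with a rank one weight matrix that the estimator is given. Chen, Xi and Yu [7] obtain entrywise bounds for arbitrary samples in the additive and rank one models. Two further relatives are Chatterjee's characterization of the dense samples that permit completion under the uniform distribution [8], and partial matrix completion from random samples [9]. We know of no earlier noisy counterpart of Theorem 1 that covers every sample and all test distributions with one estimator.

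We prove such a theorem and determine its limits. In the following summary $\gamma_2(Y)\le1$, and the noise is independent and subgaussian with known parameter $\sigma$.

1. For every $S$, one estimator has error $O(1+\sigma\sqrt{\log n})\,\Lambda(S,P)$ for all $P$ on the unobserved entries (Theorem 6). For $\sigma\le n^{1/6}$, no estimator improves this factor by more than a constant on all samples (Theorem 18).

2. We compare, for each individual $S$ and $P$, with the best estimator that knows $P$. For the $\gamma_2$ ball our error is $O(\log n)$ times the square root of the minimax risk (Theorem 8). For bounded rank $r$ matrices, a second estimator is within $O(r\log^2n)$ of the minimax risk for rank $2r$ (Theorem 9).

3. The estimators above use exponentially many constraints. A semidefinite program achieves the factor $\tilde O(1+\sigma^{3/2}n^{1/4})$ (Theorem 10). Under the planted clique hypothesis, this exponent is optimal for $\sigma=n^{-a}$ with $0\le a\le1/6$ (Theorem 19).

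Up to logarithms, then, Theorem 1 tolerates noise as large as the signal. Under the hypothesis, polynomial-time algorithms preserve it only up to noise of about $n^{-1/6}$. The gap is caused by the demand for simultaneity, and it disappears when $P$ is known in advance (Proposition 11).

Our replacement for "$X-Y$ vanishes on $S$" is a bound on the *fourth* powers of the observed errors in every submatrix. We enforce it by testing sums of residuals, in the manner of multiscale regression [10]. The tests come from an encoding of the $\gamma_2$ ball in which all levels of accuracy share one budget. It uses the log-determinant potential of Christiano [11] and the conversion of mistake bounds into covers [12], and the shared budget is analogous to Talagrand's ellipsoid theorem [13]. Our lower bounds build on the study of hidden submatrices [14, 15].

## 2 Preliminaries

Matrices are real and $n\times n$ with $n\ge2$; rectangular matrices can be padded with zeros. Logarithms are natural, and $C,c$ denote positive universal constants. We write $e=(i,j)$ for an entry, $\bar S$ for the complement of $S$, and $M_S$ for $M$ with its entries outside $S$ set to zero. The entrywise product is $M\circ N$, entrywise powers are $M^{\circ k}$, and $\|M\|$ is the spectral norm.

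The norm $\gamma_2(M)$ is the minimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all factorizations $M_{ij}=\langle u_i,v_j\rangle$. Its dual is $\gamma_2^*$. We use the following standard facts (see [1, 16]).

- Negating or zeroing rows and columns does not increase $\gamma_2$, and $\gamma_2(M\circ N)\le\gamma_2(M)\gamma_2(N)$.
- $\gamma_2(M)$ is at least the largest absolute value of an entry. It is at most the largest Euclidean norm of a row, and likewise for columns.
- An $a\times b$ matrix satisfies $\|M\|_{tr}\le\sqrt{ab}\,\gamma_2(M)$.
- $\gamma_2^*(M)$ is the minimum of $\|N\|$ over all ways of writing $M_{ij}=\alpha_iN_{ij}\beta_j$ with nonnegative unit vectors $\alpha,\beta$.
- By Grothendieck's inequality, $\gamma_2^*(M)\le2\max x^TMy$, where $x,y$ range over sign vectors.

**Definition 2** $\Lambda(S,P)=\min\{\gamma_2^*(P-Q): Q \text{ is supported on } S\}$.

It is shown in [1] that the minimum of $\Lambda(S,P)$ over distributions on $\bar S$ is $1/\gamma_2^{0,\infty}(\bar S)$. Here $\gamma_2^{0,\infty}(\bar S)$ is the least $\gamma_2$ norm of a matrix that is $0$ on $S$ and at least $1$ on $\bar S$.

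**Definition 3** *The density of a nonnegative matrix $M$ is*

$$\mathrm{dens}(M)=\max_{A,B\ne\emptyset}\ \frac{1}{|A|+|B|}\sum_{e\in A\times B}M_e .$$

The next lemma is the easy half of Varopoulos's description of Schur-bounded patterns; see [17].

**Lemma 4** *Every matrix $T$ satisfies $\gamma_2(T)\le3\sqrt{\mathrm{dens}(T^{\circ2})}$.*

**Proof** View $T^{\circ2}$ as a weighted bipartite graph of density $D$. Every nonempty induced subgraph has a vertex of weighted degree at most $2D$. Remove such vertices one at a time, assigning to each its remaining edges. This writes $T=T_1+T_2$, where the rows of $T_1$ and the columns of $T_2$ have norm at most $\sqrt{2D}$. Hence $\gamma_2(T)\le2\sqrt{2D}$. ■

The sample $S$ and the target $Y$ are arbitrary and fixed. We observe $O_e=Y_e+\xi_e$ for $e\in S$, where the $\xi_e$ are independent and $\mathbb E\exp(\theta\xi_e)\le\exp(\theta^2\sigma^2/2)$ for all real $\theta$. We set $O$ and $\xi$ to zero outside $S$. For a fixed matrix $W$,

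$$\Pr\big[\,|\langle W,\xi\rangle|>u\,\sigma\|W\|_F\big]\le2e^{-u^2/2}. \tag{1}$$

If all rows and columns of a fixed matrix $N$ have norm at most $v$, then

$$\Pr\big[\,\|N\circ\xi\|>u\,\sigma v\big]\le2n\,e^{-u^2/2}. \tag{2}$$

This is the tail bound for matrix series in [18], whose proof uses only the stated bound on the moment generating function. For $u=3\sqrt{\log n}$ its right side is at most $1/(2n)$.

## 3 The algorithm

We will require the residual $X-O$ to have a small sum on every subset of $S$ that has a short description. We first specify the descriptions.

For nonempty sets $A$ of rows and $B$ of columns, let $\mathcal K_{A,B}$ consist of the positive semidefinite matrices indexed by $A\sqcup B$ whose diagonal entries are at most $1$. Their $A\times B$ blocks are exactly the matrices of $\gamma_2$ norm at most $1$. The *center* of a nonempty compact convex subset of $\mathcal K_{A,B}$ is the unique maximizer on it of the strictly concave function

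$$f(G)=\log\det(I+G).$$

**Definition 5** *A description is a word that lists the elements of $A$ and $B$, continues with a sequence of instructions, and ends with a sign $s$. It is executed starting from $\mathcal K=\mathcal K_{A,B}$ and level $\ell=0$. There are two kinds of instructions.*

1. *The instruction "refine" increases $\ell$ by one.*
2. *A correction $(e,\tau)$, with $e\in A\times B$ and $\tau=\pm1$, replaces $\mathcal K$ by $\{G\in\mathcal K:\tau(G_e-H_e)\ge2^{-\ell}\}$, where $H$ is the current center.*

*The word is invalid if $\mathcal K$ becomes empty. Otherwise, with $H$ and $\ell$ at their final values, it describes the set*

$$E=\{e\in S\cap(A\times B): sH_e\ge2\cdot2^{-\ell}\}.$$

*The length $\lambda(E)$ is the least number of symbols in a description of $E$, each instruction counting as one symbol.*

There are $2n^2+2n+3\le n^4$ symbols, so at most $n^{4k}$ sets have length $k$. The algorithm is the convex program in Figure 1. It needs no bound on $\gamma_2(Y)$.

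---

1. Input: the set $S$, the observations $O$, and $\sigma$.
2. Output: a matrix $X$ of least $\gamma_2$ norm such that every set $E$ with a description satisfies

$$\Big|\sum_{e\in E}(X_e-O_e)\Big|\le4\sigma\sqrt{|E|\,\lambda(E)\log n}.$$

---

Figure 1: Algorithm $\mathrm{Scan}(\gamma_2)$

**Theorem 6** *Fix any $S$ and $Y$, and let $X$ be the output of $\mathrm{Scan}(\gamma_2)$. With probability at least $1-1/n$, every distribution $P$ on $\bar S$ satisfies*

$$\mathrm{err}_P(X)\le\Big(4\gamma_2(Y)^2+C\gamma_2(Y)\,\sigma\sqrt{\log n}\Big)\Lambda(S,P).$$

At $\sigma=0$ this is the bound of Theorem 1. The event does not involve $P$, so $P$ may be selected after seeing $O$ and $X$. Choosing the distribution computed in [1] replaces $\Lambda(S,P)$ by $1/\gamma_2^{0,\infty}(\bar S)$.

The same estimator can be compared with the best one designed for $P$.

**Definition 7** *For a class $\mathcal C$ of matrices and $\sigma>0$, the minimax risk is*

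$$\mathcal R(\mathcal C,P)=\inf_{\hat X}\ \sup_{Y\in\mathcal C}\ \mathbb E\,\mathrm{err}_P(\hat X),$$

*where $\hat X$ sees the entries in $S$ with independent $N(0,\sigma^2)$ noise and may depend on $P$.*

**Theorem 8** *Let $\mathcal B_\gamma=\{Y:\gamma_2(Y)\le\gamma\}$. Fix any $S$, any $\gamma,\sigma>0$ and any $Y\in\mathcal B_\gamma$. With probability at least $1-1/n$, the output of $\mathrm{Scan}(\gamma_2)$ satisfies, for every distribution $P$ on $[n]^2$,*

$$\mathrm{err}_P(X)\le C\gamma\log n\,\sqrt{\mathcal R(\mathcal B_\gamma,P)} .$$

We do not know whether the square root is necessary.

### 3.1 Using the rank

For matrices of small rank the comparison becomes linear. Let $\mathcal M_r$ be the class of matrices of rank at most $r$ with entries in $[-1,1]$.

For each $A,B$ we form a finite family $\mathcal W_{A,B}$ of tests. Take any matrix of rank at most $2r$ whose restriction to $S\cap(A\times B)$ has Frobenius norm one. Round the entries of this restriction down to multiples of $1/(4n)$, and put zeros elsewhere. The algorithm $\mathrm{Scan}(r)$ outputs any $X\in\mathcal M_r$ with

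$$|\langle W,X-O\rangle|\le C_1\sigma\sqrt{r(|A|+|B|)\log n}\qquad\text{for all }A,B\text{ and }W\in\mathcal W_{A,B},$$

where $C_1$ is a sufficiently large universal constant. If there is no such matrix, it outputs zero.

**Theorem 9** *Fix any $S$, any $\sigma>0$ and any $Y\in\mathcal M_r$. With probability at least $1-1/n$, the output of $\mathrm{Scan}(r)$ satisfies, for every distribution $P$ on $[n]^2$,*

$$\mathrm{err}_P(X)\le Cr\log^2n\cdot\mathcal R(\mathcal M_{2r},P).$$

### 3.2 Polynomial time

Let $d$ be the largest number of observed entries in a row or column. The algorithm $\mathrm{Spec}$ minimizes $\gamma_2(X)$ subject to

$$\max_{e\in S}|X_e-O_e|\le4\sigma\sqrt{\log n},\qquad\|X_S-O\|\le3\sigma\sqrt{d\log n}.$$

This is a semidefinite program of polynomial size.

**Theorem 10** *Fix any $S$ and $Y$, and put $\gamma=\gamma_2(Y)$. With probability at least $1-1/n$, the output of $\mathrm{Spec}$ satisfies, for every distribution $P$ on $\bar S$,*

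$$\mathrm{err}_P(X)\le\Big(4\gamma^2+60\,\gamma^{1/2}\sigma^{3/2}d^{1/4}\log^{3/4}n\Big)\Lambda(S,P).$$

For comparison, weighted least squares avoids the power of $d$ when there is only one test distribution.

**Proposition 11** *Fix a distribution $P$ on $\bar S$ in advance, let $Q$ attain $\Lambda(S,P)$, and let $\gamma\ge\gamma_2(Y)$. Let $X$ minimize $\sum_e|Q_e|(X_e-O_e)^2$ over $\mathcal B_\gamma$. With probability at least $1-1/n$,*

$$\mathrm{err}_P(X)\le\big(4\gamma^2+12\gamma\sigma\sqrt{\log n}\big)\Lambda(S,P).$$

## 4 Generalization bounds

We begin with a deterministic statement, to be applied to the error matrix $Z=X-Y$.

**Theorem 12** *For every matrix $Z$, every $S$, and every distribution $P$ on $\bar S$,*

$$\langle P,Z^{\circ2}\rangle\le\Big(\gamma_2(Z)^2+3\sqrt{\mathrm{dens}(Z_S^{\circ4})}\Big)\Lambda(S,P).$$

**Proof** Let $T=Z^{\circ2}-Z_S^{\circ2}$. By the triangle inequality and Lemma 4, $\gamma_2(T)$ is at most the expression in parentheses. The matrix $T$ vanishes on $S$ and equals $Z^{\circ2}$ on the support of $P$. Hence every $Q$ supported on $S$ satisfies

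$$\langle P,Z^{\circ2}\rangle=\langle P-Q,T\rangle\le\gamma_2^*(P-Q)\,\gamma_2(T).$$

Minimizing over $Q$ completes the proof. ■

To control the density we show that the level sets of a matrix in the $\gamma_2$ ball can be approximated by sets with short descriptions. Level $\ell$ may need on the order of $4^\ell(|A|+|B|)$ symbols. The point of the next lemma is that this cannot happen at many levels.

**Lemma 13** *Let $\gamma_2(Z)\le1$, let $A,B$ be nonempty, and put $m=|A|+|B|$ and $U=S\cap(A\times B)$. For each sign $s$ there are sets $E_0^s,E_1^s,\dots$ such that*

$$\{e\in U:sZ_e\ge3\cdot2^{-\ell}\}\subseteq E_\ell^s\subseteq\{e\in U:sZ_e\ge2^{-\ell}\},\qquad\sum_{\ell\ge0}4^{-\ell}\lambda(E^s_\ell)\le13m .$$

**Proof** On $\mathcal K_{A,B}$ we have $0\le f(G)\le\mathrm{Tr}\,G\le m$. We first show that a correction at level $\ell$ lowers the value of $f$ at the center by at least $4^{-\ell}/8$.

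Let $H$ and $H'$ be the centers before and after a correction at $e=(i,j)$. Put $D=H'-H$, so that $|D_{ij}|\ge2^{-\ell}$. For $0\le t\le1$ let $N=I+H+tD$ and $\varphi(t)=\log\det N$. Then $\varphi''(t)=-\|N^{-1/2}DN^{-1/2}\|_F^2$. The diagonal entries of $N$ are at most $2$, so

$$|D_{ij}|\le\sqrt{N_{ii}N_{jj}}\ \|N^{-1/2}DN^{-1/2}\|\le2\,\|N^{-1/2}DN^{-1/2}\|_F .$$

Thus $\varphi''\le-4^{-\ell}/4$. Also $\varphi'(0)\le0$, since $H$ maximizes $f$ on a convex set containing $H'$. It follows that $\varphi(1)\le\varphi(0)-4^{-\ell}/8$.

Now choose $G^*\in\mathcal K_{A,B}$ that agrees with $Z$ on $A\times B$, and generate instructions as follows. If some $e\in A\times B$ has $|Z_e-H_e|\ge2^{-\ell}$, issue the correction $(e,\mathrm{sign}(Z_e-H_e))$. Otherwise refine. The matrix $G^*$ stays in $\mathcal K$ throughout. If $k_\ell$ corrections are issued at level $\ell$, the preceding estimate gives

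$$\sum_{\ell}4^{-\ell}k_\ell\le8m. \tag{3}$$

In particular, every level ends.

At the end of level $\ell$ we have $|Z_e-H_e|<2^{-\ell}$ on $A\times B$. Stopping there and appending $s$ describes a set $E_\ell^s$ with the required inclusions, and

$$\lambda(E_\ell^s)\le m+\ell+1+k_0+\dots+k_\ell .$$

Multiply by $4^{-\ell}$ and sum. By (3) the total is at most $\frac43m+\frac{16}9+\frac43\cdot8m$, which is at most $13m$ because $m\ge2$. ■

**Theorem 14** *With probability at least $1-1/n$, the error $Z=X-Y$ of $\mathrm{Scan}(\gamma_2)$ satisfies*

$$\gamma_2(Z)\le2\gamma_2(Y)\qquad\text{and}\qquad\mathrm{dens}(Z_S^{\circ4})\le C\gamma_2(Y)^2\sigma^2\log n .$$

**Proof** By (1), the probability that $Y$ violates a constraint in Figure 1 is at most $\sum_{k\ge1}n^{4k}\cdot2n^{-8k}\le1/n$. Suppose it violates none. Then $\gamma_2(X)\le\gamma_2(Y)$, so $\zeta:=\gamma_2(Z)\le2\gamma_2(Y)$. Moreover, every described set satisfies

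$$\Big|\sum_{e\in E}Z_e\Big|\le8\sigma\sqrt{|E|\,\lambda(E)\log n}. \tag{4}$$

We may assume $\zeta>0$. Fix $A,B$ and apply Lemma 13 to $Z/\zeta$. On $E_\ell^s$ we have $sZ_e\ge2^{-\ell}\zeta$, so (4) gives

$$|E_\ell^s|\le64\,\sigma^2\zeta^{-2}\,4^\ell\lambda(E_\ell^s)\log n .$$

Every $e\in S\cap(A\times B)$ with $Z_e\ne0$ has $3\cdot2^{-\ell}\le sZ_e/\zeta<6\cdot2^{-\ell}$ for some $\ell\ge0$ and some $s$, and then $e\in E^s_\ell$. Therefore

$$\sum_{e\in S\cap(A\times B)}Z_e^4\le\sum_{s,\ell}(6\zeta)^4\,16^{-\ell}|E_\ell^s|\le C\zeta^2\sigma^2\log n\sum_{s,\ell}4^{-\ell}\lambda(E_\ell^s).$$

The last sum is at most $26(|A|+|B|)$. ■

Theorem 6 follows by combining Theorems 12 and 14.

**Proof of Theorem 10** By (1) and (2), $Y$ is feasible with probability at least $1-1/n$. In that case $Z=X-Y$ satisfies

$$\gamma_2(Z)\le2\gamma,\qquad\max_{e\in S}|Z_e|\le8\sigma\sqrt{\log n},\qquad\|Z_S\|\le6\sigma\sqrt{d\log n}.$$

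For any $A,B$,

$$\sum_{e\in S\cap(A\times B)}Z_e^2=\langle Z_S,Z_{A\times B}\rangle\le\|Z_S\|\,\|Z_{A\times B}\|_{tr}\le\|Z_S\|\,\gamma\,(|A|+|B|).$$

Multiplying by $\max_{e\in S}Z_e^2$ gives $\mathrm{dens}(Z_S^{\circ4})\le384\,\gamma\sigma^3\sqrt d\,\log^{3/2}n$. Now apply Theorem 12. ■

**Proof of Proposition 11** Write $\Lambda=\Lambda(S,P)$ and $(P-Q)_{ij}=\alpha_iN_{ij}\beta_j$, with nonnegative unit vectors $\alpha,\beta$ and $\|N\|=\Lambda$. The rows and columns of $N$ have norm at most $\Lambda$, and $|Q_{ij}|=\alpha_i|N_{ij}|\beta_j$ on $S$. By (2), with probability at least $1-1/n$,

$$\gamma_2^*(|Q|\circ\xi)\le\big\||N|\circ\xi\big\|\le3\sigma\Lambda\sqrt{\log n}.$$

Comparing the objective at $X$ and at $Y$ gives $\langle|Q|,Z^{\circ2}\rangle\le2\langle|Q|\circ\xi,Z\rangle\le12\gamma\sigma\Lambda\sqrt{\log n}$. Adding $\langle P-Q,Z^{\circ2}\rangle\le4\gamma^2\Lambda$ finishes the proof. ■

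## 5 Analyzing the error bound

### 5.1 Comparison with the minimax risk

We show that a matrix of small density on $S$ yields a hard problem for every estimator. Applying this to matrices built from our own error proves Theorems 8 and 9. The argument is Assouad's method, used on one layer of a peeling of the sample.

**Lemma 15** *Let $\mathcal C$ be closed under negating and zeroing rows and columns. If $H\in\mathcal C$ and $\mathrm{dens}(H_S^{\circ2})\le\sigma^2/16$, then every $P$ satisfies*

$$\mathcal R(\mathcal C,P)\ge\frac{\langle P,H^{\circ2}\rangle}{2\log_2(4n)}.$$

**Proof** Consider the weighted bipartite graph $H_S^{\circ2}$. Let $V_0$ be its set of $2n$ vertices. Let $V_{k+1}$ consist of the vertices of $V_k$ whose weighted degree inside $V_k$ exceeds $\sigma^2/4$. The average such degree is at most $\sigma^2/8$, so $|V_{k+1}|\le|V_k|/2$. Hence at most $\log_2(4n)$ of these sets are nonempty.

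Assign each entry, observed or not, to the last $k$ for which $V_k$ contains both its row and its column. Choose $k$ whose entries carry at least a $1/\log_2(4n)$ fraction of $\langle P,H^{\circ2}\rangle$. Obtain a random $Y\in\mathcal C$ from $H$ by zeroing the rows and columns outside $V_k$, and multiplying the others by independent uniform signs.

An entry $e$ assigned to $k$ has an endpoint in $V_k\setminus V_{k+1}$. Condition on the signs of all other vertices. The two remaining choices give $Y_e=\pm H_e$, and the means of the observations differ by a vector of norm at most $\sigma$. By Pinsker's inequality, the two laws of the observations have total variation distance at most $1/2$.

For every real $x$ we have $\frac12\big((x-H_e)^2+(x+H_e)^2\big)\ge H_e^2$. Every estimator therefore has expected squared error at least $H_e^2/2$ at $e$. Sum this over the entries assigned to $k$, with weights $P_e$. ■

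**Proof of Theorem 8** Let $Z$ satisfy the conclusion of Theorem 14. For a large constant $K$, the matrix $H=Z^{\circ2}/(K\gamma\sqrt{\log n})$ lies in $\mathcal B_\gamma$ and has $\mathrm{dens}(H_S^{\circ2})\le\sigma^2/16$. Lemma 15 holds for every such $H$. Together with Jensen's inequality it gives

$$\mathrm{err}_P(X)^2\le\langle P,Z^{\circ4}\rangle\le C\gamma^2\log^2n\cdot\mathcal R(\mathcal B_\gamma,P).\qquad■$$

**Proof of Theorem 9** Fix $A,B$ and put $m=|A|+|B|$. The entries of an $A\times B$ matrix $M$ of rank at most $2r$ are quadratic polynomials in $2rm$ variables. The test obtained from $M$ is determined by the signs of $M_e-k/(4n)$, for $e\in S\cap(A\times B)$ and integers $|k|\le4n$.

A system of $s$ polynomials of degree at most two in $v$ variables has at most $(Cs)^v$ sign patterns [19]. Hence $|\mathcal W_{A,B}|\le n^{Crm}$. There are at most $(2n)^m$ pairs $A,B$ of total size $m$. Rounding moves a matrix by at most $1/4$ in Frobenius norm, so each test has norm at most $5/4$. By (1) and a union bound, $Y$ passes all tests with probability at least $1-1/n$ when $C_1$ is large.

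Suppose it does. The matrix $Z=X-Y$ has rank at most $2r$. Let $z$ be the Frobenius norm of its restriction to $S\cap(A\times B)$. If $z>0$, the test $W$ obtained from $Z/z$ satisfies

$$\tfrac34z\le\langle W,Z\rangle\le2C_1\sigma\sqrt{rm\log n}.$$

Thus $\mathrm{dens}(Z_S^{\circ2})\le Cr\sigma^2\log n$. For a large constant $K$, the matrix $H=Z/(K\sqrt{r\log n})$ lies in $\mathcal M_{2r}$ and satisfies the hypothesis of Lemma 15, which gives the theorem. ■

### 5.2 The price of noise

We now show that the factor in Theorem 6 is the right one.

**Definition 16** *Given $n$ and $\sigma$, an estimator has factor $F$ if the following holds for every $S$, every $Y\in\mathcal B_1$, and every noise law as in Section 2. With probability at least $9/10$, all distributions $P$ on $\bar S$ satisfy $\mathrm{err}_P(X)\le F\Lambda(S,P)$.*

The main constructions below use a uniformly random $S\subseteq[n]^2$. For a set $E$ of entries with $E\setminus S$ nonempty, let $P_E$ be the uniform distribution on $E\setminus S$.

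**Lemma 17** *Let $E$ be a fixed set inside a $b\times b$ submatrix, and let $S$ be uniformly random. With probability at least $1-e^{-b}$, either $E\subseteq S$ or*

$$|E\setminus S|\cdot\Lambda(S,P_E)\le5\sqrt{b|E|}.$$

**Proof** The left side is at most $\gamma_2^*(M)$, where $M=1_{E\setminus S}-1_{E\cap S}$. This matrix has independent uniform signs on $E$. For fixed sign vectors $x,y$, Hoeffding's inequality gives $\Pr[x^TMy>\sqrt{6b|E|}]\le e^{-3b}$. Take a union bound over the $4^b$ pairs and apply Grothendieck's inequality. ■

**Theorem 18** *For large $n$ and $0\le\sigma\le n^{1/6}$, an estimator can have factor $F$ only if $F\ge c(1+\sigma\sqrt{\log n})$. This holds even for Gaussian noise.*

**Proof** Take $S$ empty, $P$ a point mass, and the constant targets $1$ and $-1$. This shows that $F\ge1$. We may therefore assume that $b=\lfloor\sigma^2\log n/4\rfloor$ exceeds a large constant.

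Let $S$ be uniformly random, and let $R=A\times B$ be an independent uniformly random $b\times b$ submatrix. Call a $b\times b$ submatrix $R'$ *good* if $R'\not\subseteq S$ and $\Lambda(S,P_{R'})\le20/\sqrt b$. By Lemma 17 and Hoeffding's inequality, $R$ is good with probability at least $0.99$.

Suppose $F<\sqrt b/80$. When the estimator succeeds, its error under $P_{R'}$ is below $1/4$ for every good $R'$. Consider the test that accepts if some good $R'$ has $\langle P_{R'},X\rangle>1/2$. It accepts with probability at most $0.1$ when $Y=0$, and at least $0.89$ when $Y=1_R$.

We rule this out by the usual second moment calculation [14]. Condition on $S$, let $L$ be the likelihood ratio of the two hypotheses, and let $R'=A'\times B'$ be an independent copy of $R$. Under $Y=0$,

$$\mathbb E L^2=\mathbb E\,e^{|S\cap R\cap R'|/\sigma^2}\le\mathbb E\,n^{|A\cap A'|/4}\le\big(1+bn^{-3/4}\big)^b=1+o(1).$$

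The second inequality compares a hypergeometric variable with a binomial one, and the last step uses $b\le n^{1/3}\log n$. The two hypotheses thus have total variation distance $o(1)$, a contradiction. ■

The same calculation shows that Theorem 9 needs at least one logarithm, already for $r=1$. Take $S=[n]^2$ and $\sigma=1$. If $P$ is uniform on a $b\times b$ submatrix, the best rank two approximation of that observed submatrix gives $\mathcal R(\mathcal M_2,P)\le C/b$. An estimator with error at most $c\log n\cdot\mathcal R(\mathcal M_2,P)$ for all such $P$ would again distinguish $0$ from $1_R$.

### 5.3 The price of efficiency

We use the planted clique hypothesis in its bipartite form. Fix $0<\eta<1/2$ and let $p=n^{-1/2-\eta}$. A *random block* is a set $A\times B$ in which each row and each column is included independently with probability $p$.

In the null model, $G$ is a uniformly random sign matrix. In the planted model, its entries on a random block are then set to $1$. The hypothesis is that, for every such $\eta$, no randomized polynomial-time test distinguishes the models with advantage $1/2$ for all large $n$.

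**Theorem 19** *Assume the planted clique hypothesis. Fix $0\le a\le1/6$ and $\eta>0$, and let $\sigma=n^{-a}$. No randomized polynomial-time estimator has factor $F=\sigma^{3/2}n^{1/4-\eta}$ for all large $n$.*

A single block of height $\sigma$ uses little of the allowed $\gamma_2$ norm. We therefore hide it among many blocks that we plant ourselves, about $1/\sigma$ through each row. The estimator must find most of them, and it cannot tell which is the hidden one.

**Proof** We may assume $\eta\le1/30$. Suppose that such an estimator exists, and set

$$b=pn,\qquad s=1/\sigma,\qquad M=\lceil s/p\rceil,\qquad t=\sigma/\log^2n .$$

Below, "with high probability" means with probability $1-o(1)$.

*The test.* Given $G$, draw a uniformly random $S$ and independent random blocks $R_1,\dots,R_M$. For $e\in S$, set $O_e=t$ if $e$ lies in one of these blocks, and $O_e=tG_e$ otherwise. Run the estimator and let

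$$W=\{e\notin S\cup R_1\cup\dots\cup R_M:\ X_e\ge t/2\}.$$

Accept if $|W|\le n^{11/6}$ and $\sum_{e\in W}G_e\ge b^2/8$.

In the null model, the entries of $G$ outside $S$ remain independent uniform signs given $S$ and $W$. Since $b^2=n^{1-2\eta}\gg n^{11/12}$, Chebyshev's inequality shows that the test accepts with probability $o(1)$.

In the planted model, let $R_0$ be the hidden block. Write $R_k=A_k\times B_k$, and put $E=R_0\cup\dots\cup R_M$ and $Y=t1_E$. Given $S$ and the blocks, the noise $O_e-Y_e$ is zero on $E$ and an independent uniform $\pm t$ elsewhere in $S$. This noise law is admissible.

*The target has norm at most one.* With high probability, every row and column belongs to at most $L=Cs\log n$ blocks. Also $|B_k\cap B_{k'}|\le\log n$ for all $k\ne k'$, because $np^2=n^{-2\eta}$.

Let $N=\sum_k1_{R_k}$. Its factorization by incidence vectors gives $\gamma_2(N)\le L$. The squared norm of row $i$ of $N-1_E$ is at most

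$$\sum_jN_{ij}(N_{ij}-1)=\sum_{k\ne k':\ i\in A_k\cap A_{k'}}|B_k\cap B_{k'}|\le L^2\log n .$$

Hence $\gamma_2(Y)\le tL(1+\sqrt{\log n})\le1$ for large $n$. The guarantee of the estimator therefore holds with probability at least $9/10-o(1)$.

*Most of the hidden block is found.* Call $e\in E\setminus S$ *missed* if $X_e<t/2$. With high probability all blocks have size $(1+o(1))b^2$, so $|E|\le2(M+1)b^2$. Note also that $(M+1)b^2\ge sbn$.

Apply the guarantee to $P_E$ and use Lemma 17. With probability at least $9/10-o(1)$, the number of missed entries is at most $20F\sqrt{n|E|}/t^2$. Divided by $(M+1)b^2$, this is at most

$$\frac{CF}{t^2\sqrt{sb}}=Cn^{-\eta/2}\log^4n=:\varepsilon_n\longrightarrow0 .$$

Let $\mathcal G$ be the event that at most $\varepsilon_n(M+1)b^2$ entries are missed. Let $U_k$ be the set of unobserved entries that lie in $R_k$ and in no other block. The sets $U_k$ are disjoint. The blocks are exchangeable, and the input to the estimator depends on them only through $E$. Consequently

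$$\mathbb E\big[1_{\mathcal G}\cdot\#\{\text{missed entries of }U_0\}\big]\le\varepsilon_nb^2 .$$

An entry lies in one of $R_1,\dots,R_M$ with probability at most $Mp^2=o(1)$. Hence $|U_0|\ge b^2/3$ with high probability. By Markov's inequality, $\mathcal G$ implies $|W\cap R_0|\ge b^2/4$, except with probability $o(1)$.

*There are few false positives.* Apply the same guarantee to the uniform distribution on $\bar S$, again using Lemma 17. Since $Y$ vanishes on $W\setminus R_0$,

$$|W|\le2b^2+\frac{20Fn^{3/2}}{t^2}\le2b^2+20\,\sigma^{-1/2}n^{7/4-\eta}\log^4n\le n^{11/6}$$

for large $n$.

Given the blocks, $S$ and $X$, the entries of $G$ on $W\setminus R_0$ are independent uniform signs. When $|W|\le n^{11/6}$, their sum is $o(b^2)$ with high probability. The test thus accepts the planted model with probability at least $9/10-o(1)$, contradicting the hypothesis. ■
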